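# A short convergence proof for the conditional gradient method on unbounded multiobjective problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zhao, Tang and Yang proved that, under a recession condition, every limit point of the multiobjective conditional gradient method on a closed convex set is Pareto critical. We give a shorter, self-contained proof. Convexity along one segment shows that, near any feasible point, all subproblem solutions lie in a fixed compact set. A single inequality then gives criticality, with no case distinction and no limit of subproblem solutions. The same inequality yields their complexity bound for convex objectives.

**Keywords:** Multiobjective optimization, Conditional gradient method, Unbounded feasible region, Recession cone

## 1. Introduction

In multiobjective optimization, several criteria are to be minimized over one feasible region. They rarely have a common minimizer, so solutions are understood in the sense of Pareto [1]. We consider the problem

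$$\min\ F(x)\qquad \text{s.t.}\quad x\in\Omega, \tag{1}$$

where $F=(F_1,\dots,F_m)$ is continuously differentiable and $\Omega\subset\mathbb R^n$ is nonempty, closed and convex.

Assunção, Ferreira and Prudente [2] extended the conditional gradient method of Frank and Wolfe [3] to (1) for compact $\Omega$. For $m=1$, Ferreira and Sosa [4] replaced compactness by a condition on the recession cone of $\Omega$. Chen, Zhao, Tang and Yang [5] did the same for general $m$. Their main result, [5, Theorem 4.1], states that every limit point of the method with the adaptive step size is Pareto critical. In later work, [6] refines the step size on compact sets, and [7] treats a convex scalar objective on an unbounded set by adding compact restrictions to the subproblem.

The proofs in [4] and [5], the only ones we know for this setting, follow the same plan. Two contradiction arguments with normalized subsequences show that the subproblem solutions exist and are locally bounded. A descent estimate is derived in two cases, according to the step size. Finally, a convergent subsequence of subproblem solutions is extracted, and two more cases are treated, according to its limit.

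We prove the theorem from two observations instead.

1. The points of $\Omega$ where the linearized objective at $z$ is at most $1$ form a compact set. This one set also contains the subproblem solutions at all points near $z$ (Proposition 3.1).
2. The adaptive step size need not be substituted into any estimate. It is enough to compare it with a fixed step $t$, and to let $t\downarrow0$ after passing to the limit point (Lemma 4.1 and Theorem 4.1).

Both devices have classical origins. The first adapts the connectedness argument for level sets of converging convex functions; cf. [8, Exercise 7.32]. Comparison with another step is standard in rate estimates for convex objectives [9, Chapter 13], and the minimizing property of the adaptive step is recorded in [2, 4, 6]. Our contribution is to use them in place of the plan above. No result of [2, 4, 5] is assumed.

Section 2 fixes the notation. Section 3 states the algorithm and shows that it is well defined. Section 4 proves the main theorem and then treats convex objectives. Section 5 gives two examples. The second shows that convergence of the whole sequence, asserted for convex objectives in [5, Theorem 4.2], must be replaced by a statement about limit points.

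## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and put $\langle m\rangle=\{1,\dots,m\}$. The symbols $\preceq$ and $\prec$ denote componentwise weak and strict inequality. The recession cone $\Omega^\infty$ consists of the vectors $d$ for which $\Omega$ contains $\{x+td:t\ge0\}$ for some $x$. For closed convex sets, this agrees with the other usual definitions [8, Theorem 3.6]. We need one textbook fact, also quoted in [5], and include its proof.

**Lemma 2.1.** *An unbounded closed convex set $A\subset\mathbb R^n$ contains a half-line starting at any given $a\in A$.*

**Proof.** Take $a^j\in A$ with $\|a^j\|\to\infty$, and let $d$ be a limit point of the unit vectors $d^j=(a^j-a)/\|a^j-a\|$. For each $t\ge0$, convexity gives $a+td^j\in A$ for large $j$. Hence $a+td\in A$. ∎

For $x,u\in\Omega$, define

$$\psi_x(u)=\max_{i\in\langle m\rangle}\langle\nabla F_i(x),u-x\rangle .$$

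This function is continuous in $(x,u)$ and convex in $u$, and $\psi_x(x)=0$.

**Definition 2.1.** A point $\bar x\in\Omega$ is *Pareto critical* for (1) if $\psi_{\bar x}(u)\ge0$ for all $u\in\Omega$. It is a *weak Pareto solution* if no $u\in\Omega$ satisfies $F(u)\prec F(\bar x)$.

As in [5], we assume throughout that, for some $L>0$,

$$\|\nabla F_i(x)-\nabla F_i(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in\Omega,\ i\in\langle m\rangle. \tag{2}$$

## 3. The conditional gradient algorithm

At a point $x\in\Omega$, the method solves the subproblem

$$\min_{u\in\Omega}\ \psi_x(u). \tag{3}$$

The following assumption is in force in Sections 3 and 4.

**(A)** $\ \max_{i\in\langle m\rangle}\langle\nabla F_i(x),d\rangle>0$ for all $x\in\Omega$ and $d\in\Omega^\infty\setminus\{0\}$.

**Remark 3.1.** Assumption (A1) of [5] places every $\nabla F_i(x)$ in the interior of the dual cone of $\Omega^\infty$. This means that all $m$ inner products in (A) are positive, so (A1) implies (A).

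**Proposition 3.1.** *Let $z\in\Omega$ and $K_z=\{u\in\Omega:\psi_z(u)\le1\}$.*

*(i) The set $K_z$ is compact, and (3) has a solution for $x=z$.*

*(ii) For all $x\in\Omega$ close enough to $z$, the set $K_z$ contains $x$ and every solution of (3).*

**Proof.** (i) The set $K_z$ is closed and convex, and it contains $z$. Along any half-line $\{z+td:t\ge0\}\subset\Omega$ with $d\ne0$, assumption (A) gives $\psi_z(z+td)=t\max_i\langle\nabla F_i(z),d\rangle\to\infty$. So $K_z$ is bounded by Lemma 2.1. A minimizer of $\psi_z$ on $K_z$ also minimizes it on $\Omega$.

(ii) Since $\psi_z(z)=0$ and $(x,w)\mapsto\psi_x(w)$ is uniformly continuous on $K_z\times K_z$, every $x\in\Omega$ close enough to $z$ satisfies

$$x\in K_z\qquad\text{and}\qquad \psi_x(w)>\psi_z(w)-1\quad\text{for all }w\in K_z. \tag{4}$$

Let $u\in\Omega\setminus K_z$. The segment $[x,u]$ contains a point $w$ with $\psi_z(w)=1$, and (4) gives $\psi_x(w)>0=\psi_x(x)$. By convexity, $\psi_x(u)>\psi_x(x)$, so $u$ does not solve (3). ∎

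Let $p(x)$ be any solution of (3), and let $\theta(x)=\psi_x(p(x))$ be the optimal value. Then $\theta(x)\le\psi_x(x)=0$. By Definition 2.1, equality holds exactly when $x$ is Pareto critical. The algorithm studied in [5] is as follows.

**CondG algorithm.**

- **Step 0.** Take $x^0\in\Omega$ and set $k=0$.
- **Step 1.** Solve (3) at $x^k$. Stop if $\theta(x^k)=0$.
- **Step 2.** Set $d^k=p(x^k)-x^k$ and
$$t_k=\min\left\{1,\frac{|\theta(x^k)|}{L\|d^k\|^2}\right\}.$$
- **Step 3.** Set $x^{k+1}=x^k+t_kd^k$, increase $k$ by one, and return to Step 1.

If $\theta(x^k)<0$, then $d^k\neq0$, $t_k\in(0,1]$ and $x^{k+1}\in\Omega$. Thus the algorithm is well defined, and it can stop only at a Pareto critical point. From now on we suppose that it generates an infinite sequence $\{x^k\}$.

## 4. Convergence analysis

All results of this section come from the next inequality, in which both $u$ and $t$ are free.

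**Lemma 4.1.** *For all $k\ge0$, $i\in\langle m\rangle$, $u\in\Omega$ and $t\in[0,1]$,*

$$F_i(x^{k+1})-F_i(x^k)\le t\,\psi_{x^k}(u)+\frac L2t^2\|d^k\|^2. \tag{5}$$

*In particular, $t=0$ gives $F(x^{k+1})\preceq F(x^k)$.*

**Proof.** The step size $t_k$ minimizes the parabola $q(t)=t\theta(x^k)+\frac L2t^2\|d^k\|^2$ on $[0,1]$. By (2),

$$F_i(x^{k+1})-F_i(x^k)=\int_0^{t_k}\langle\nabla F_i(x^k+sd^k),d^k\rangle\,ds\le\int_0^{t_k}\bigl(\theta(x^k)+Ls\|d^k\|^2\bigr)\,ds=q(t_k)\le q(t).$$

Since $\theta(x^k)\le\psi_{x^k}(u)$, this proves (5). ∎

We can now prove the main theorem of [5].

**Theorem 4.1.** *All limit points of $\{x^k\}$ are Pareto critical for (1).*

**Proof.** Let $x^{k_j}\to\bar x$, so that $\bar x\in\Omega$, and let $D$ be the diameter of $K_{\bar x}$. By Proposition 3.1, $\|d^{k_j}\|\le D<\infty$ for large $j$. Since $\{F_1(x^k)\}$ is nonincreasing, $F_1(\bar x)\le F_1(x^{k_j+1})$. Hence, for $u\in\Omega$, $t\in(0,1]$ and large $j$, inequality (5) gives

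$$F_1(\bar x)-F_1(x^{k_j})\le t\,\psi_{x^{k_j}}(u)+\frac L2t^2D^2.$$

Letting $j\to\infty$ and dividing by $t$, we get $\psi_{\bar x}(u)\ge-LtD^2/2$. Now let $t\downarrow0$. ∎

We turn to the results of [5] for convex objectives. If each $F_i$ is convex on $\Omega$, the gradient inequality gives

$$\psi_x(u)\le\max_{i\in\langle m\rangle}\{F_i(u)-F_i(x)\}\qquad\text{for all }x,u\in\Omega. \tag{6}$$

Following [5], put $\sigma=\sup_{k\ge0}\|d^k\|$.

**Theorem 4.2.** *Let $F$ be convex on $\Omega$. Then $\{x^k\}$ is bounded and $\sigma<\infty$. Every limit point $\bar x$ is a weak Pareto solution of (1), and $F(x^k)\to F(\bar x)$.*

**Proof.** Since $F(x^k)\preceq F(x^0)$, inequality (6) gives $\psi_{x^0}(x^k)\le0$. So $\{x^k\}$ lies in the compact set $K_{x^0}$. Finitely many of the neighborhoods in Proposition 3.1(ii) cover this set, and therefore $\sigma<\infty$.

For a limit point $\bar x$, Theorem 4.1 and (6) give $\max_i\{F_i(u)-F_i(\bar x)\}\ge0$ for all $u\in\Omega$, which is weak Pareto optimality. The convergence of $\{F(x^k)\}$ follows from its monotonicity. ∎

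**Theorem 4.3.** *Let $F$ be convex on $\Omega$. Then, for all $u\in\Omega$ and $k\ge1$,*

$$\min_{i\in\langle m\rangle}\{F_i(x^k)-F_i(u)\}\le\frac{2L\sigma^2}{k+1}. \tag{7}$$

**Proof.** For $k\ge0$, let $a_k$ denote the left-hand side. By (6), $\psi_{x^k}(u)\le-a_k$. Thus (5) yields

$$a_{k+1}\le(1-t)a_k+\frac L2t^2\sigma^2\qquad\text{for all }t\in[0,1].$$

Make the classical choice $t=2/(k+2)$ and multiply by $(k+1)(k+2)$ to obtain

$$(k+1)(k+2)\,a_{k+1}\le k(k+1)\,a_k+2L\sigma^2.$$

Summation gives $k(k+1)a_k\le2L\sigma^2k$. ∎

**Remark 4.1.** For $u=\bar x$, [5, Theorem 4.3] bounds the left-hand side of (7) by $\max\{2\rho\sigma,2L\sigma^2\}/k$, where $\rho=\sup_{i,k}\|\nabla F_i(x^k)\|$. That bound follows from (7).

## 5. Examples

The first example is a test problem from [5]. It satisfies (A) but, contrary to what is stated there, not (A1). The arguments of [5] can also be adapted to (A), so this corrects only the form of the hypothesis.

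**Example 5.1** ([5, Example 5.2]). Let $\Omega=\{x\in\mathbb R^2:x_2\ge|x_1|/2\}$ and

$$F_1(x)=-x_1+2x_2,\qquad F_2(x)=x_1+0.5\sin x_2+1.1x_2.$$

Here $\Omega^\infty=\Omega$. Both objectives violate (A1), because $\langle\nabla F_1(x),(2,1)\rangle=0$ and $\langle\nabla F_2(x),(-2,1)\rangle\le-0.4$. However, every $d\in\Omega\setminus\{0\}$ satisfies

$$\langle\nabla F_1(x)+\nabla F_2(x),d\rangle=(3.1+0.5\cos x_2)\,d_2>0.$$

So (A) holds and Theorem 4.1 applies.

The second example shows that the whole sequence need not converge in Theorem 4.2, even under (A1). It exploits ties in the subproblem, a mechanism noted in the introduction of [10].

**Example 5.2.** Let $\Omega=[-1,1]\times[0,\infty)$, $F_i(x)=x_2$ for all $i$, $L=1$ and $x^0=(0,1/8)$. Then $F$ is convex, (A1) holds and $\theta(x)=-x_2$. Both $(1,0)$ and $(-1,0)$ solve (3) at every $x$.

Choose $p(x^k)=(1,0)$ until $x_1^k>1/2$, then $p(x^k)=(-1,0)$ until $x_1^k<-1/2$, and keep alternating. Then $\|d^k\|\ge1/2$. By induction, $t_k\le4x_2^k\le1/2$ and $x_2^{k+1}=(1-t_k)x_2^k>0$, so the algorithm never stops.

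Suppose that the same point $p$ were chosen for all $k\ge l$. The iterates would then stay in the part of the segment $[x^l,p]$ at distance at least $1/2$ from $p$. This set is compact and $\theta<0$ on it, which contradicts Theorem 4.1. Hence $x_1^k>1/2$ and $x_1^k<-1/2$ each occur infinitely often, and $\{x^k\}$ does not converge.

A rule for breaking ties does not restore convergence. Bolte, Combettes and Pauwels [10, Counterexample 3.7] construct a smooth convex scalar problem on a compact convex set for which the iterates with this step size fail to converge, whichever subproblem solutions are chosen.
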